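# Optimal growth of prederivative coefficients for gamma paraconvex set-valued maps into Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ning obtained prederivatives $L\|\cdot\|B_Y$ for $\gamma$-paraconvex set-valued mappings. Their coefficient is $O(1/t)$ at distance $t$ from the boundary of a ball on which the mapping is bounded modulo a cone, and $O(\rho)$ at values of norm $\rho$. We determine how far these orders can be lowered for mappings into $\mathbb R^m$.

Towards the relative interior of a $d$-dimensional flat part of the sphere, and for a pointed ordering cone, a nonincreasing sequence $(\omega_k)$ admits a mapping with $L(2^{-k})\ge 2^k\omega_k$ for large $k$ if and only if $\sum\omega_k^s<\infty$, where
$$s=\frac{m+1}{2}+\frac{d}{\min\{2,\max\{1,\gamma\}\}}.$$
The sequence $(2^{-k}L(2^{-k}))$ itself can fail to lie in $\ell^s$ exactly when $d\ge1$ and $1<\gamma<2$. For large values and $m\ge2$, the sharp summability exponent is $m/2$. We deduce a sharp form of Robinson's error bound and a sharp substitute for the Kurdyka–Łojasiewicz inequality for coercive convex functions on $\mathbb R^m$.

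**MSC:** 49J52; 49J53; 52A20

**Keywords:** $\gamma$-paraconvex set-valued mapping; prederivative; Lipschitz modulus; error bound

## 1 Introduction

Let $G:X\rightrightarrows Y$ be a set-valued mapping between Banach spaces. A prederivative of $G$ is a positively homogeneous mapping that controls the increments of $G$ up to a small relative error. Its size bounds the sensitivity of feasible sets and objective values to a parameter, so one wants it to be as small as possible.

Prederivatives go back to Ioffe [1] and were developed for set-valued mappings by Pang [2]. Gaydu, Geoffroy and Marcelin [3] proved their existence for convex mappings. Huang and Ning [4] extended this to the $\gamma$-paraconvex mappings of Rolewicz [5], obtaining prederivatives $L\|\cdot\|B_Y$ with explicit coefficients.

These coefficients grow in two situations. First, if $\gamma\ge1$ and $G$ is bounded modulo a cone on a ball, then [4, Theorem 3.2] gives $L=O(1/t)$ at distance $t$ from the sphere. Second, if the values are unbounded, then [4, Theorem 3.1] gives $L=O(\rho)$ at points $(x,y)$ with $\|y\|\le\rho$. The same linear factor appears in the error bounds of Robinson [6] and Huang and Li [7].

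For a bounded convex function on an interval, the Lipschitz modulus is integrable, so the order $1/t$ cannot persist. On the other hand, Bolte, Daniilidis, Ley and Mazet [8] constructed a convex function on $\mathbb R^2$ whose sublevel sets have infinite length in the Hausdorff metric. Thus integrability fails for set-valued mappings. This leaves two questions. Which rates of growth are possible near the boundary, and how do they depend on $\gamma$? Which rates are possible for large values?

In this paper we answer these questions for $Y=\mathbb R^m$. Section 3 treats the approach to a $d$-dimensional flat part of the sphere. The case $d=0$ is radial approach to any boundary point of any Banach ball. With $s$ as in the abstract, we show that every $\ell^s$ sequence is eventually dominated by some sequence $(2^{-k}L(2^{-k}))$, and that no other nonincreasing sequence is. Monotonicity can be dropped precisely when $d=0$ or $\gamma\notin(1,2)$. Section 4 shows, for $m\ge2$ and all $\gamma>0$, that the corresponding class for large values is exactly $\ell^{m/2}$. To our knowledge these characterizations are new even for convex mappings.

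## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space and $Y=\mathbb R^m$, with closed unit balls $B_X$ and $B_Y$. Euclidean norms are written $|\cdot|$, and $\mathbb R^0$ is a point of volume one. The set $C\subseteq Y$ is a pointed closed convex cone, possibly $\{0\}$. Its polar
$$C^\circ=\{q:\langle q,c\rangle\le0\ \text{ for all } c\in C\}$$
has nonempty interior. We write $a_+=\max\{a,0\}$ and $\operatorname{ex}(S,T)=\sup_{y\in S}\operatorname{dist}(y,T)$. Sequences denoted by $\omega=(\omega_k)_{k\ge1}$ are nonnegative.

**Definition 2.1** ([4, 5]) Let $\gamma>0$. A mapping $G:X\rightrightarrows Y$ is *$C$-$\gamma$-paraconvex with modulus $r\ge0$* if
$$\theta G(x)+(1-\theta)G(u)\subseteq G(\theta x+(1-\theta)u)+r\min\{\theta,1-\theta\}\|x-u\|^\gamma B_Y+C$$
for all $x,u\in X$ and $\theta\in[0,1]$. If $C=\{0\}$, it is *$\gamma$-paraconvex*. If also $r=0$, it is *convex*. It is *closed* if its graph is closed.

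**Definition 2.2** ([3]) A positively homogeneous mapping $\Phi:X\rightrightarrows Y$ is a *strict prederivative* of $G$ at $x$ if, for every $\delta>0$,
$$G(u)\subseteq G(u')+\Phi(u-u')+\delta\|u-u'\|B_Y$$
for all $u,u'$ near $x$. It is a *pseudo strict prederivative* at $(x,y)$, where $y\in G(x)$, if the same holds with $G(u)\cap V$ on the left, for a neighborhood $V$ of $y$ depending on $\delta$.

Let $\operatorname{lip}G(x)$ be the infimum of the numbers $L\ge0$ for which $L\|\cdot\|B_Y$ is a strict prederivative at $x$. Equivalently,
$$\operatorname{lip}G(x)=\limsup_{u,u'\to x,\ u\ne u'}\frac{\operatorname{ex}(G(u),G(u'))}{\|u-u'\|}.$$
Define $\operatorname{lip}G(x|y)$ in the same way using pseudo strict prederivatives. For any prederivative $\Phi$, the number $\sup\{|y|:y\in\Phi(B_X)\}$ is at least the corresponding modulus. Our lower bounds therefore apply to prederivatives of every shape.

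If $\operatorname{lip}G\le L$ on a segment $[x,x']$, subdividing the segment gives
$$\operatorname{ex}(G(x),G(x'))\le L\|x-x'\|.\tag{2.1}$$

**Definition 2.3** A $C$-$\gamma$-paraconvex mapping $G$ is *admissible* if there is $\eta>0$ such that, for all $x\in B_X$,
$$G(x)=A(x)+E(x),\qquad \emptyset\ne A(x)\subseteq\eta B_Y,\qquad 0\in E(x)\subseteq C.$$

After normalizing the ball, every mapping covered by [4, Theorem 3.2] is admissible.

## 3 Strict prederivatives near the boundary

Fix a nonempty convex subset $Q$ of the unit sphere of $X$, of finite dimension $d\ge0$. Let $F$ be a compact subset of the relative interior of $Q$ that has nonempty interior in the affine hull of $Q$. Define
$$L_G(t)=\sup\{\operatorname{lip}(G+C)(\lambda e):e\in F,\ 0\le\lambda\le1-t\},\qquad a_k(G)=2^{-k}L_G(2^{-k}),$$
and
$$p=\min\{2,\max\{1,\gamma\}\},\qquad s=\frac{m+1}2+\frac dp.$$
By the Hahn–Banach theorem, there is $x^*\in X^*$ of norm one that equals $1$ on $Q$. There is also a continuous affine map $P:X\to\mathbb R^d$ that is bijective on the affine hull of $Q$ and satisfies $[0,1]^d\subseteq P(F)$.

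The upper bounds rest on the following packing lemma.

**Lemma 3.1** *Let $R\ge1$ and $I\subseteq\mathbb N$. For $k\in I$, let $z_k,\xi_k\in\mathbb R^d$ and $y_k\in\mathbb R^m$ have norm at most $R$, let $q_k\in\mathbb R^m$ be a unit vector, and let $0<\varepsilon_k\le1$. Suppose that*
$$\langle q_k,y_j-y_k\rangle\le-\varepsilon_k+\langle\xi_k,z_j-z_k\rangle+R|z_j-z_k|^p\qquad(j>k).\tag{3.1}$$
*If $d=0$, or $p\in\{1,2\}$, or $(\varepsilon_k)$ is nonincreasing, then $\sum\varepsilon_k^s$ is bounded by a constant depending only on $d,m,p,R$.*

*Proof* We construct functions $\chi_k\ge0$ on $\mathbb R^d$ and balls $U_k$ of radius at least $\varepsilon_k^{1/p}/(8R)$ such that, for $z\in U_k$ and $j>k$,
$$\chi_k(z)\le\tfrac12,\qquad \langle q_k,y_j-y_k\rangle\le\chi_j(z)-\chi_k(z)-\varepsilon_k/4.\tag{3.2}$$

If $d=0$, take $\chi_k=0$. If $p=1$, take $\chi_k(z)=2R|z-z_k|$ and $U_k=\{\chi_k\le\varepsilon_k/4\}$. The right side of (3.1) is then at most $-\varepsilon_k+\chi_j(z)+\chi_k(z)$, which gives (3.2).

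In the remaining cases, the numbers $\Lambda_k=4R^2\varepsilon_k^{1-2/p}\ge4R^2$ are nondecreasing. Considering whether $R\rho^p\le\varepsilon_k/2$ or not, we obtain
$$R\rho^p\le\varepsilon_k/2+\Lambda_k\rho^2/2\qquad(\rho\ge0).\tag{3.3}$$
Take $\chi_k(z)=\Lambda_k|z-z_k|^2$. Let $U_k$ consist of the points
$$z=z_k-\frac{\xi_k}{2\Lambda_k}+w,\qquad \Lambda_k|w|^2\le\varepsilon_k/8.$$
For such $z$ we have $\chi_k(z)\le\frac18+\frac14$. With $v=z_j-z_k$, the inequality $\Lambda_j\ge\Lambda_k$ gives
$$\chi_j(z)-\chi_k(z)\ge\Lambda_k|v|^2+\langle\xi_k,v\rangle-2\Lambda_k\langle v,w\rangle\ge\tfrac12\Lambda_k|v|^2+\langle\xi_k,v\rangle-\varepsilon_k/4.$$
Together with (3.1) and (3.3), this proves (3.2).

Now put
$$D_k=\{(z,y):z\in U_k,\ |y-y_k|<1-\chi_k(z),\ \langle q_k,y-y_k\rangle>1-\chi_k(z)-\varepsilon_k/4\}.$$
If $(z,y)\in D_k\cap D_j$ with $j>k$, then (3.2) gives
$$\langle q_k,y-y_k\rangle<1-\chi_j(z)+\langle q_k,y_j-y_k\rangle\le1-\chi_k(z)-\varepsilon_k/4,$$
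a contradiction. So the sets $D_k$ are disjoint. They all lie in $\{|z|\le R+1,\ |y|\le R+1\}$.

Each section of $D_k$ over $U_k$ is a cap of height $\varepsilon_k/4$ in a ball of radius between $\frac12$ and $1$. Its volume is at least a constant times $\varepsilon_k^{(m+1)/2}$. Hence the volume of $D_k$ is at least a constant times $\varepsilon_k^s$, and the lemma follows. □

**Theorem 3.1** *Let $\gamma>0$ and let $G:X\rightrightarrows\mathbb R^m$ be admissible. Then the following hold.*

(i) *If $d=0$ or $\gamma\notin(1,2)$, then $(a_k(G))\in\ell^s$.*

(ii) *In all cases, $\#\{k:a_k(G)>\lambda\}=O(\lambda^{-s})$ as $\lambda\downarrow0$.*

(iii) *In all cases, if $\omega$ is nonincreasing and $\omega_k\le a_k(G)$ for large $k$, then $\omega\in\ell^s$.*

*Proof* The mapping $H=G+C$ is $\gamma$-paraconvex, so it has convex values. On $B_X$ it equals $A+C$. For a unit vector $q\in C^\circ$, put $\sigma_q(x)=\sup_{y\in A(x)}\langle q,y\rangle$. Then $|\sigma_q|\le\eta$, and separation gives
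$$\operatorname{ex}(H(u),H(u'))=\sup_q\,(\sigma_q(u)-\sigma_q(u'))_+.$$
Let $N=2\eta+2^\gamma r$. For $x,u\in B_X$ and $\theta\in[0,1]$, paraconvexity gives
$$\sigma_q(x)-\sigma_q((1-\theta)x+\theta u)\le\theta\bigl(\sigma_q(x)-\sigma_q(u)+r\|x-u\|^\gamma\bigr)\le N\theta.\tag{3.4}$$
A segment in $(1-t)B_X$ can be extended by length $t$ inside $B_X$. Thus (3.4) shows that every $\sigma_q$ is $N/t$-Lipschitz on $(1-t)B_X$. In particular $a_k:=a_k(G)\le N$ and $\operatorname{lip}H(0)\le N$.

*Step 1: reduction to radial increments.* For $0<t<1$, put
$$D(t)=\sup_{e\in F,\ q}\bigl(\sigma_q((1-t)e)-\sigma_q((1-t/2)e)\bigr)_+.$$
Let $x=\lambda e$ with $e\in F$ and $0<\lambda\le1-t$. Set $\mu=(1-t/2)/\lambda$ and $l=1-t/2-\lambda\in[t/2,1]$.

Take distinct $u,u'$ near $x$, and put $h=\|u-u'\|$ and $\tilde u=u/(1-h)$. Then
$$u'=(1-h)\tilde u+h\,\frac{u'-u}{h},\qquad \tilde u=(1-\theta)u+\theta\mu u,\quad \theta=\frac{\lambda h}{(1-h)l}.$$
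Two applications of (3.4) give
$$\sigma_q(u)-\sigma_q(u')\le Nh+\theta\bigl(\sigma_q(u)-\sigma_q(\mu u)+r\|\mu u-u\|^\gamma\bigr).$$
The functions $\sigma_q$ are equicontinuous at $x$ and at $\mu x$. Hence
$$\operatorname{lip}H(x)\le N+l^{-1}\sup_q(\sigma_q(x)-\sigma_q(\mu x))_++rl^{\gamma-1}.$$
Applying (3.4) to $(1-t)e=(1-\frac t{2l})\mu x+\frac t{2l}x$ yields
$$l^{-1}(\sigma_q(x)-\sigma_q(\mu x))\le 2D(t)/t+rl^{\gamma-1}.$$
Let $\nu=\min\{\gamma,1\}$. Since $l^{\gamma-1}\le2t^{\nu-1}$ and $r\le N$, we conclude that
$$tL_G(t)\le2D(t)+5Nt^\nu.\tag{3.5}$$

*Step 2: separation.* Put $t_k=2^{-k}$ and $I=\{k:a_k>18Nt_k^\nu\}$. For $k\in I$, (3.5) gives $D(t_k)/2-Nt_k\ge a_k/8$. Choose $e_k\in F$, a unit vector $q_k\in C^\circ$ and $y_k\in A((1-t_k)e_k)$ with
$$\langle q_k,y_k\rangle-\sigma_{q_k}((1-t_{k+1})e_k)\ge D(t_k)/2.$$
Put $z_k=Pe_k$, and define $g_k$ on $P(Q)$ by $g_k(Pe)=\sigma_{q_k}((1-t_{k+1})e)$ for $e\in Q$. For $j>k$ in $I$, inequality (3.4) with $u=0$ gives
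$$\langle q_k,y_j\rangle\le\sigma_{q_k}((1-t_j)e_j)\le g_k(z_j)+Nt_k.$$
Therefore
$$\langle q_k,y_j-y_k\rangle\le-a_k/8+g_k(z_j)-g_k(z_k).\tag{3.6}$$

Suppose $d\ge1$, and choose $\rho>0$ such that the $2\rho$-neighborhood of $P(F)$ lies in $P(Q)$. By (3.4), each $g_k$ is $N/\rho$-Lipschitz on the $\rho$-neighborhood of $P(F)$. We claim that, for some $R$ independent of $k$, there is $\xi_k$ with $|\xi_k|\le R$ and
$$g_k(z)-g_k(z_k)\le\langle\xi_k,z-z_k\rangle+R|z-z_k|^p\qquad(z\in P(F)).$$
For $\gamma\le1$, take $\xi_k=0$. For $\gamma>1$, letting $\theta\downarrow0$ in (3.4) gives the corresponding inequality at every nearby point of differentiability of $g_k$, with the gradient in place of $\xi_k$. Here we use $p\le\gamma$ and the boundedness of $Q$. By Rademacher's theorem such points accumulate at $z_k$, and we take a limit of their gradients.

Thus, for every $d\ge0$, (3.6) implies (3.1) with $\varepsilon_k=a_k/(8+N)\le1$. Inequality (3.1) remains true if we decrease the $\varepsilon_k$ or pass to a subset of $I$.

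Lemma 3.1 now gives (i) directly. For (ii), apply it on $\{k\in I:a_k>\lambda\}$ with the constant sequence $\lambda/(8+N)$. For (iii), apply it with the positive terms $\omega_k/(8+N)$, for large $k\in I$. The indices outside $I$ are harmless in each case, because there $a_k\le18N2^{-\nu k}$. □

**Remark 3.1** In this notation, [4, Theorem 3.2] says that $(a_k(G))$ is bounded when $\gamma\ge1$. The case $d=0$ of Lemma 3.1 uses classical ideas. Passing to a parallel body is familiar from Dudley [9], and the cap exponent $(m+1)/2$ also occurs in comparisons of the Hausdorff distance with volume-based distances [10].

We turn to the lower bounds. Choose orthonormal coordinates $(v,h)\in\mathbb R^{m-1}\times\mathbb R$ and $0<\kappa\le\frac12$ such that $(\alpha,-1)\in\operatorname{int}C^\circ$ whenever $|\alpha|\le2\kappa$. For $w=(z,v)$ and $w'=(z',v')$, put
$$W=[0,1]^d\times\{v\in\mathbb R^{m-1}:|v|\le\kappa\},\qquad \Delta(w,w')=|z-z'|^p+|v-v'|^2.$$

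**Lemma 3.2** *Let $\omega\in\ell^s$. There are $k_0\ge3$ and, for $k\ge k_0$, points $w_k=(z_k,v_k)\in W$ and numbers $\varepsilon_k,c_k$ with the following properties.*

(i) *$\omega_k\le\varepsilon_k\le1$, and $2^k\varepsilon_k$ is positive and increases to infinity.*

(ii) *$0\le c_k\le R_1$, where $R_1$ does not depend on $\omega$.*

(iii) *The functions $\phi_k(w)=c_k+\varepsilon_k+|w|^2-\Delta(w,w_k)$ satisfy*
$$\phi_j(w_k)-\phi_k(w_k)+\varepsilon_k\le4\cdot2^{j-k}\varepsilon_j\qquad(j,k\ge k_0).\tag{3.7}$$

*Proof* Set $\omega_0=1$ and $\varepsilon_k=\sum_{i=0}^k(2/3)^{k-i}\omega_i$. Then $\varepsilon_{k+1}\ge\frac23\varepsilon_k$, and $\varepsilon\in\ell^s$ by Young's inequality. Choose $k_0\ge3$ with $\sum_{k\ge k_0}\varepsilon_k^s\le1$. This gives (i). From now on, all indices are at least $k_0$.

We arrange that $c_{k_0}=0$ and
$$c_k\le c_{k+1}\le c_k+\varepsilon_k,\qquad c_j+\varepsilon_j-\Delta(w_k,w_j)\le c_k\quad(j<k).\tag{3.8}$$
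If $s=1$, then $W$ is a point, and we take $c_k=\sum_{j<k}\varepsilon_j\le1$.

Suppose $s>1$. By scaling, the set $\{w:\Delta(w,w')<a\}$ has volume $V_0a^{s-1}$ for a constant $V_0$. Fix $0<V<\operatorname{vol}(W)/V_0$. Let $c_{k+1}$ be the least $c\ge c_k$ such that
$$S_k(c):=\sum_{j\le k}(c_j+\varepsilon_j-c)_+^{s-1}\le V.$$
Since $S_k(c_k+\varepsilon_k)\le S_{k-1}(c_k)\le V$, we have $c_{k+1}\le c_k+\varepsilon_k$. The points that (3.8) forbids for $w_k$ occupy volume at most $V_0S_{k-1}(c_k)<\operatorname{vol}(W)$. So $w_k$ can be chosen.

Moreover, $S_k>V$ on $[c_k,c_{k+1})$. Integrating over these intervals and summing gives
$$V\sup_kc_k\le\sum_j\int_{c_j}^\infty(c_j+\varepsilon_j-c)_+^{s-1}\,dc=\frac1s\sum_j\varepsilon_j^s\le1.$$
This proves (ii).

For $j<k$, the left side of (3.7) is nonpositive by (3.8). For $j\ge k$, it is at most
$$\sum_{i=k}^j\varepsilon_i\le\varepsilon_j\sum_{i=k}^j(3/2)^{j-i}\le4\cdot2^{j-k}\varepsilon_j.\qquad\square$$

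**Lemma 3.3** *Let $\phi_k(z,v)=\psi_k(z)+\langle\alpha_k,v\rangle$ with $|\alpha_k|\le2\kappa$. Suppose that on $P(B_X)$ the functions $\psi_k$ are uniformly bounded, uniformly Lipschitz, and satisfy*
$$\psi_k(\theta z+(1-\theta)z')\le\theta\psi_k(z)+(1-\theta)\psi_k(z')+r_0\theta(1-\theta)|z-z'|^\gamma\tag{3.9}$$
*for $\theta\in[0,1]$, with one constant $r_0\ge0$. Let $w_k=(z_k,v_k)\in W$, $\varepsilon_k>0$ and $0<\tau_k\le1$ satisfy*
$$\phi_j(w_k)-\phi_k(w_k)+\varepsilon_k\le4\varepsilon_j\tau_k/\tau_j\qquad\text{for all }j,k.\tag{3.10}$$
*Then there are a constant $c_0$ and a closed $\gamma$-paraconvex mapping $G$, with domain $B_X$ and bounded range, such that*
$$L_G(\tau_k/8)\ge\frac{\varepsilon_k}{4\tau_k}-c_0\qquad\text{for all }k.$$
*The mapping $G$ is admissible, and it is convex if $r_0=0$.*

*Proof* For $x\in B_X$ and $|v|\le\kappa$, put
$$g(x,v)=\sup_j\Bigl[\phi_j(Px,v)-\frac{4\varepsilon_j}{\tau_j}\bigl(1-x^*(x)\bigr)\Bigr].$$
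This function is bounded and lower semicontinuous. Fix $R>\sup g$, and define
$$G(x)=\{(v,h):|v|\le\kappa,\ g(x,v)\le h\le R\}\qquad(x\in B_X),$$
with $G(x)=\emptyset$ elsewhere.

By (3.9), $g$ is jointly convex up to an error $r\theta(1-\theta)\|x-x'\|^\gamma$, where $r$ is a constant multiple of $r_0$. A convex combination of two points of the graph of $G$ returns to the graph when $h$ is replaced by $\max\{h,g(x,v)\}$. This moves it by at most that error. So $G$ is $\gamma$-paraconvex with modulus $r$, and it is admissible with $E=\{0\}$.

Let $c_0$ be a common Lipschitz constant of the functions $\psi_j\circ P$ on $B_X$. Choose $e_k\in F$ with $Pe_k=z_k$, and put
$$x_k=(1-\tau_k)e_k,\quad x_k'=(1-\tau_k/8)e_k,\quad y_k=(v_k,g(x_k,v_k))\in G(x_k),\quad q=(\alpha_k,-1).$$
By (3.10), $g(x_k,v_k)\le\phi_k(w_k)-\varepsilon_k+c_0\tau_k$. Hence
$$\langle q,y_k\rangle\ge-\psi_k(z_k)+\varepsilon_k-c_0\tau_k.$$
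On the other hand, $q\in C^\circ$, so the $k$th term in $g$ gives
$$\langle q,y\rangle\le-\psi_k(z_k)+\varepsilon_k/2+c_0\tau_k\qquad(y\in G(x_k')+C).$$
Since $|q|\le2$, we obtain $\operatorname{dist}(y_k,G(x_k')+C)\ge\varepsilon_k/4-c_0\tau_k$. Now apply (2.1) to $G+C$ on $[x_k,x_k']$. □

**Theorem 3.2** *Let $\gamma>0$ and $\omega\in\ell^s$. There is a closed $\gamma$-paraconvex mapping $G:X\rightrightarrows\mathbb R^m$, with domain $B_X$ and bounded range, such that $a_k(G)\ge\omega_k$ for large $k$. If $d=0$ or $\gamma\ge2$, it can be taken convex.*

*Proof* The functions of Lemma 3.2 have the form required in Lemma 3.3, with $\alpha_k=2v_k$ and
$$\psi_k(z)=c_k+\varepsilon_k-|v_k|^2+|z|^2-|z-z_k|^p.$$
They are uniformly bounded and uniformly Lipschitz on $P(B_X)$. We check (3.9).

- If $d=0$ or $\gamma\ge2$, they are affine, so $r_0=0$ works.
- If $\gamma\le1$, (3.9) follows from the Lipschitz bound, since $P(B_X)$ is bounded.
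- If $1<\gamma<2$, it follows because $|z|^2$ is convex and the gradient of $|z|^\gamma$ is $(\gamma-1)$-Hölder.

Take $\tau_k=2^{3-k}$, so that (3.7) becomes (3.10). Lemma 3.3 gives $a_k(G)\ge\varepsilon_k/32-c_02^{-k}$. This is at least $\varepsilon_k/64$ for large $k$, because $2^k\varepsilon_k\to\infty$. Replace $G$ by $64G$. □

The next theorem shows that the restriction in Theorem 3.1(i) is necessary. For $1<\gamma<2$, a paraconvex function can have corners at many scales at once, and these can be filled independently of one another.

**Theorem 3.3** *Let $d\ge1$ and $1<\gamma<2$. There is a closed $\gamma$-paraconvex mapping $G:X\rightrightarrows\mathbb R^m$, with domain $B_X$ and bounded range, such that $(a_k(G))\notin\ell^s$.*

*Proof* Write $\zeta$ for the first coordinate of $z$. Fix $J\in\mathbb N$. For $1\le j\le J$, put
$$T_j(\zeta)=2^{-j\gamma}|\cos(\pi2^j\zeta)|,\qquad\lambda_j=\frac{2^{-j\gamma}}{8J}.$$
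The function $T_j+\frac{\pi^2}2\,2^{j(2-\gamma)}\zeta^2$ is convex, and $T_j$ is $\pi2^{j(1-\gamma)}$-Lipschitz. So its convexity error at two points at distance $h$ is at most
$$\theta(1-\theta)\min\Bigl\{\tfrac{\pi^2}2\,2^{j(2-\gamma)}h^2,\ 2\pi2^{j(1-\gamma)}h\Bigr\}.$$
Use the first bound when $2^jh\le1$ and the second otherwise. As $1<\gamma<2$, both geometric sums are $O(h^\gamma)$. Hence every sum of distinct functions $T_j$ is bounded, Lipschitz and satisfies (3.9), with constants independent of $J$.

*Step 1: choice of points.* Let $Z_j$ be the set of the $2^j$ zeros of $T_j$ in $[0,1]$. Let $Z_j'$ consist of those $\zeta\in Z_j$ for which $T_i(\zeta)\ge\lambda_i$ for all $i\ne j$.

For $i>j$ this inequality is automatic, since $2^i\zeta$ is an integer. For $i<j$, its failure implies $\operatorname{dist}(\zeta,Z_i)<2^{-i}/(16J)$. A point of $Z_i$ is a multiple of $2^{-j}$, while $Z_j$ consists of odd multiples of $2^{-j-1}$. So at most $4\rho2^j$ points of $Z_j$ lie within distance $\rho$ of a given point of $Z_i$. Each $i<j$ therefore excludes at most $2^j/(4J)$ points, and $\#Z_j'\ge2^{j-1}$.

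Let $W_j$ be the set of points of $W$ with $\zeta\in Z_j'$, with the other coordinates of $z$ in $\lambda_j^{1/\gamma}\mathbb Z$, and with $v\in\lambda_j^{1/2}\mathbb Z^{m-1}$. Distinct points of $W_j$ satisfy $\Delta\ge\lambda_j$. Since $2^j=(8J\lambda_j)^{-1/\gamma}$, we have
$$\#W_j\ge c_1J^{-1/\gamma}\lambda_j^{1-s},$$
with $c_1>0$ independent of $j$ and $J$.

*Step 2: a finite block.* Consider all triples $(j,c,w')$ with $1\le j\le J$, $c\in\lambda_j\mathbb Z\cap[0,1)$ and $w'\in W_j$. List them in nondecreasing order of $c$. To each triple assign the point $w'$, the number $\varepsilon=\lambda_j$, and the function
$$\phi(w)=|w|^2+\sum_{i=1}^JT_i(\zeta)+\bigl[c+\lambda_j-\Delta(w,w')-T_j(\zeta)\bigr].$$
The bracket equals $c+\lambda_j$ at $w'$.

For an earlier triple $(i,c'',w'')$, the bracket at $w'$ is at most $c$. Indeed, if $i\ne j$, then $T_i\ge\lambda_i$ at $w'$. If $i=j$, then either $c''+\lambda_j\le c$ or $\Delta(w',w'')\ge\lambda_j$. Numbering the triples by $k$, we obtain
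$$\phi_l(w_k)\le\phi_k(w_k)-\varepsilon_k\qquad(l<k).\tag{3.11}$$
There are at least $1/\lambda_j$ values of $c$ for each $j$, so
$$\sum_k\varepsilon_k^s\ge\sum_{j=1}^J\lambda_j^{s-1}\,\#W_j\ge c_1J^{1-1/\gamma}.$$

The term $T_j$ cancels in $\phi$. Thus these functions satisfy the hypotheses on $\psi_k$ and $\alpha_k$ in Lemma 3.3, uniformly in $J$. In particular, $|\phi_k|\le R_0$ and $|\phi_k-\varepsilon_k|\le R_0$ on $W$, with $R_0$ independent of $J$.

*Step 3: concatenation.* For each $n\ge1$, take a block with $c_1J^{1-1/\gamma}\ge2^{ns}$. In it, replace $\phi_k$ by $2^{-n}(\phi_k-3R_0)$ and $\varepsilon_k$ by $2^{-n}\varepsilon_k$. On $W$, the new functions $\phi_k$ and $\phi_k-\varepsilon_k$ take values in $[-2^{2-n}R_0,-2^{1-n}R_0]$. Listing the blocks in order of $n$ therefore preserves (3.11), and now $\sum\varepsilon_k^s=\infty$.

Choose powers of two $1=\tau_1>\tau_2>\cdots$ with $4\varepsilon_j\tau_{j-1}/\tau_j\ge2R_0$. Then (3.10) holds for $j>k$ by this choice, for $j<k$ by (3.11), and for $j=k$ trivially. Also $\varepsilon_k/\tau_k\to\infty$. Lemma 3.3 gives
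$$(\tau_k/8)\,L_G(\tau_k/8)\ge\varepsilon_k/64$$
for large $k$. The left sides are distinct terms of $(a_n(G))$, so this sequence is not in $\ell^s$. □

**Corollary 3.1** *Let $\gamma>0$ and let $\omega$ be nonincreasing. An admissible $G:X\rightrightarrows\mathbb R^m$ with $a_k(G)\ge\omega_k$ for large $k$ exists if and only if $\omega\in\ell^s$. In particular, for $b>0$, the growth*
$$L_G(t)\ge\frac1{t\,|\log t|^{b}}\qquad\text{for all small }t$$
*is possible if and only if $b>1/s$.*

*Proof* Combine Theorems 3.1(iii) and 3.2. For the last assertion, take $\omega_k$ to be a multiple of $k^{-b}$ and use the monotonicity of $L_G$. □

**Remark 3.2** The lower bounds are witnessed by Pareto minimal values. In Lemma 3.3, $g(x,\cdot)$ is $2\kappa$-Lipschitz, while $h>2\kappa|v|$ for all $(v,h)\in C\setminus\{0\}$. Hence $(y_k-C)\cap G(x_k)=\{y_k\}$.

The following example shows that the order $1/t$ cannot be improved in general without our assumptions on $Y$ and $F$.

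**Example 3.1** Let $C=\{0\}$.

(a) For $X=\mathbb R$ and $Y=\ell^2$, put
$$G(x)=\{y\in B_Y:y_k\le2^{k-1}(1-x)\text{ for all }k\}.$$
This mapping is convex, and $\operatorname{lip}G(1-2^{-k})\ge2^{k-1}$.

(b) For Euclidean $X=\mathbb R^2$ and $Y=\mathbb R$, choose unit vectors $e_k$, for large $k$, such that the caps $\{x\in B_X:\langle e_k,x\rangle>1-2^{1-k}\}$ are disjoint. On $B_X$, put
$$G(x)=\Bigl[\sup_k\bigl(1-2^{k-1}(1-\langle e_k,x\rangle)\bigr)_+,\ 1\Bigr].$$
This mapping is convex, and $\operatorname{lip}G((1-2^{-k})e_k)=2^{k-1}$.

**Corollary 3.2** *Let $f:\mathbb R^m\to\mathbb R$ be convex and coercive, with $\min f=0$. Put*
$$\mu_k=\inf\{|\xi|:\xi\in\partial f(y),\ 2^{-k}\le f(y)\le1\}.$$
*Then $(2^{-k}/\mu_k)\in\ell^{(m+1)/2}$. Conversely, for every $\omega\in\ell^{(m+1)/2}$ there is such an $f$ with $2^{-k}/\mu_k\ge\omega_k$ for large $k$.*

*Proof* Take $X=\mathbb R$, $F=Q=\{1\}$, $C=\{0\}$ and $G(x)=\{f\le1-x\}$. If $f(y)=1-x>0$ and $\xi\in\partial f(y)$, then $\operatorname{dist}(y,G(x+h))\ge h/|\xi|$ for $h>0$. Thus $1/\mu_k\le L_G(2^{-k})$, and Theorem 3.1(i) applies.

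For the converse, apply Lemma 3.2 with $d=0$ to $32\omega$. The functions $\phi_k$ are then affine. For large $R$, put
$$f(v,h)=\max\Bigl\{0,\ |(v,h)|-R,\ \sup_j\frac{2^{1-j}}{\varepsilon_j}\bigl(\phi_j(v)-h\bigr)\Bigr\}.$$
This function is finite, convex and coercive, with minimum $0$.

By (3.7), the point $y_k=(v_k,\phi_k(v_k)-\varepsilon_k)$ satisfies $f(y_k)\le2^{3-k}$. On $\{f\le2^{-k}\}$ we have $\phi_k(v)-h\le\varepsilon_k/2$. So the projection $\hat y$ of $y_k$ onto this set satisfies $|y_k-\hat y|\ge\varepsilon_k/4$. Since $f(\hat y)=2^{-k}>\min f$, some $\xi\in\partial f(\hat y)$ is a positive multiple of $y_k-\hat y$. Then $|\xi|\varepsilon_k/4\le f(y_k)\le2^{3-k}$, and hence $2^{-k}/\mu_k\ge\varepsilon_k/32\ge\omega_k$. □

**Remark 3.3** A Kurdyka–Łojasiewicz inequality with a concave desingularizing function would put $(2^{-k}/\mu_k)$ in $\ell^1$. The example in [8] shows that this can fail for $m=2$, even for a $C^2$ convex function. The idea of cutting caps from a convex body one at a time comes from that example. Corollary 3.2 identifies the exact extent of the failure in every dimension, although we do not claim smoothness of our functions.

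## 4 Pseudo strict prederivatives and error bounds at infinity

In this section $m\ge2$. We assume the hypotheses of [4, Theorem 3.1] in normalized form:

**(H)** $G:X\rightrightarrows\mathbb R^m$ is closed and $\gamma$-paraconvex, $0\in G(0)$, and there is $\delta>0$ such that $G(x)\cap\delta B_Y\ne\emptyset$ for all $x\in B_X$.

Put
$$M_G(\rho)=\sup\{\operatorname{lip}G(x|y):\|x\|\le\tfrac12,\ y\in G(x),\ |y|\le\rho\}.$$

**Lemma 4.1** *Let $K\subseteq\mathbb R^m$ be convex with $0\in K$, and put*
$$\mathcal E_K(\rho)=\sup\{\operatorname{dist}(8y,K):y\in K,\ |y|\le\rho\}.$$
*Then $(2^{-k}\mathcal E_K(2^k))\in\ell^{m/2}$.*

*Proof* For $k\ge0$, let
$$\beta_k=2^{-k}\sup\{\operatorname{dist}(8y,K):y\in K,\ 2^k\le|y|_\infty<2^{k+1}\},$$
with $\sup\emptyset=0$. Then $\beta_k\le16\sqrt m$ and $\mathcal E_K(2^k)\le8\sqrt m+\sum_{i\le k}2^i\beta_i$. By Young's inequality, it suffices to prove that $\beta\in\ell^{m/2}$.

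When $\beta_k>0$, choose $y_k$ in the defining set with $\operatorname{dist}(8y_k,K)\ge2^{k-1}\beta_k$. Put $\lambda_k=|y_k|_\infty$ and $u_k=y_k/\lambda_k$. Divide these indices into finitely many classes, according to $k$ modulo $4$ and a facet of $[-1,1]^m$ containing $u_k$.

If $j>k$ lie in the same class, then $\lambda_j\ge8\lambda_k$, so $8\lambda_ku_j\in K$. Hence $u_k$ has distance at least $\beta_k/32$ from the convex hull of the later points of its class. Separate it from this hull inside the hyperplane of the facet. This gives (3.1) with $d=0$, with $m-1$ in place of $m$, and with $\varepsilon_k=\beta_k/(32\sqrt m)$. Lemma 3.1 applies to each class with exponent $m/2$. □

**Theorem 4.1** *Let $m\ge2$ and $\gamma>0$.*

(i) *If $G$ satisfies* (H), *then $(2^{-k}M_G(2^k))\in\ell^{m/2}$.*

(ii) *For every $\omega\in\ell^{m/2}$, there is a convex $G$ satisfying* (H) *such that $M_G(2^k)\ge2^k\omega_k$ for large $k$.*

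*Proof* (i) Put $K=G(0)$ and $b=\delta+2^\gamma r$, and let $\rho\ge b+1$. Take distinct $u,u'\in\frac58B_X$ and $y\in G(u)$ with $|y|\le\rho+1$.

Paraconvexity at the midpoint of $u$ and $-u$ gives $y'\in K$ with $|y'-y/2|\le b/2$. Then $|y'|\le\rho$, so
$$\operatorname{dist}(4y,K)\le\mathcal E_K(\rho)+4b.$$
Put $x=u'+(u'-u)/(8\|u'-u\|)\in\frac34B_X$. Paraconvexity between $0$ and $\frac43x$ gives $\frac14K\subseteq G(x)+bB_Y$. Therefore
$$\operatorname{dist}(y,G(x))\le\tfrac14\mathcal E_K(\rho)+2b.$$
Finally, $u'=(1-\theta)u+\theta x$ with $\theta\le8\|u-u'\|$. Hence
$$\operatorname{dist}(y,G(u'))\le\theta\bigl(\operatorname{dist}(y,G(x))+b\bigr)\le\bigl(2\mathcal E_K(\rho)+24b\bigr)\|u-u'\|.$$
Thus $M_G(\rho)\le2\mathcal E_K(\rho)+24b$, and Lemma 4.1 proves (i).

(ii) We use Lemma 3.2 with $d=0$, with $\kappa=\frac12$, and with $m-1$ in place of $m$, so that its exponent is $m/2$. In $\mathbb R\times\mathbb R^{m-2}\times\mathbb R$, put
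$$\alpha_j=(\phi_j(0),\,2v_j,\,-1),\qquad u_k=(1,\,v_k,\,\phi_k(v_k)-\varepsilon_k).$$
These vectors have norm at most a constant $R$ depending only on $m$. We may therefore apply the lemma to the sequence $14R^2\omega$. By (3.7),
$$\langle\alpha_j,u_k\rangle\le4\cdot2^{j-k}\varepsilon_j,\qquad\langle\alpha_k,u_k\rangle=\varepsilon_k.$$
Define
$$n_j=\frac{2R\,\alpha_j}{2^j\varepsilon_j},\qquad y_k=\frac{2^ku_k}{8R},\qquad f(y)=\sup_j\langle n_j,y\rangle-1,\qquad K=\{f\le0\}.$$
The vectors $n_j$ are bounded, so $f$ is finite and convex. We have $y_k\in K$, $|8y_k|\le2^k$ and $\langle n_k,8y_k\rangle=2$. Consequently,
$$1\le f(8y_k)\le7,\qquad\operatorname{dist}(8y_k,K)\ge\frac1{|n_k|}\ge\frac{2^k\varepsilon_k}{2R^2}\ge7\cdot2^k\omega_k.\tag{4.1}$$

Take $x^*\in X^*$ of norm one and put $G(x)=\{y:f(y)\le x^*(x)\}$. This convex mapping satisfies (H), and $G(x)=(1+x^*(x))K$ for $\|x\|<1$.

Let $\hat y$ be the projection of $8y_k$ onto $K$, and let $q$ be the unit vector along $8y_k-\hat y$. Then $|\hat y|\le2^k$ and $\sigma:=\langle q,\hat y\rangle=\sup_K\langle q,\cdot\rangle$. Since $y_k\in K$, we have $\operatorname{dist}(8y_k,K)\le7\sigma$. Also $\operatorname{dist}(\hat y,G(x))\ge-x^*(x)\sigma$ for $\|x\|<1$. By (4.1),
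$$\operatorname{lip}G(0|\hat y)\ge\sigma\ge2^k\omega_k.\qquad\square$$

**Corollary 4.1** *Let $m\ge2$, let $f:\mathbb R^m\to\mathbb R$ be convex with $f(0)<0$, and put $K=\{f\le0\}$. Let $\tau(\rho)$ be the least nonnegative constant such that*
$$\operatorname{dist}(y,K)\le\tau(\rho)f(y)_+\qquad(|y|\le\rho).$$
*Then $(2^{-k}\tau(2^k))\in\ell^{m/2}$. Conversely, for every $\omega\in\ell^{m/2}$ there is such an $f$ with $\tau(2^k)\ge2^k\omega_k$ for large $k$.*

*Proof* We may assume $f(0)=-1$. Let $y\notin K$ with $|y|\le\rho$. Let $\hat y$ be its projection onto $K$, let $q$ be the unit vector along $y-\hat y$, and put $\sigma=\langle q,\hat y\rangle$. By convexity, $y/(1+f(y))\in K$. Thus
$$\operatorname{dist}(y,K)=\langle q,y\rangle-\sigma\le\sigma f(y).$$
Moreover $|\hat y|\le\rho$, so $7\sigma\le\operatorname{dist}(8\hat y,K)\le\mathcal E_K(\rho)$. Lemma 4.1 gives the first assertion. The converse follows from (4.1). □

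**Remark 4.1** Robinson's bound [6] gives $\tau(\rho)=O(\rho)$, and [4, Theorem 3.1] gives $M_G(\rho)=O(\rho)$. For $b>0$, our results show that either quantity can be at least $\rho/(\log\rho)^b$ for all large $\rho$ if and only if $b>2/m$.

## 5 Conclusion

For mappings into $\mathbb R^m$, we have found how far the orders of growth in the two existence theorems of [4] can be improved. The sharp summability exponent is $m/2$ for large values when $m\ge2$. It is $\frac{m+1}2+\frac dp$, with $p=\min\{2,\max\{1,\gamma\}\}$, towards the relative interior of a $d$-dimensional flat part of the sphere.

The possible lower rates are completely described, except for nonmonotone boundary rates when $d\ge1$ and $1<\gamma<2$. In that case they form a class strictly larger than $\ell^s$ and contained in weak $\ell^s$. We have not determined this class exactly.

## References

1. Ioffe, AD: Nonsmooth analysis: differential calculus of nondifferentiable mappings. Trans. Am. Math. Soc. **266**, 1-56 (1981)
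2. Pang, CHJ: Generalized differentiation with positively homogeneous maps: applications in set-valued analysis and metric regularity. Math. Oper. Res. **36**, 377-397 (2011)
3. Gaydu, M, Geoffroy, MH, Marcelin, Y: Prederivatives of convex set-valued maps and applications to set optimization problems. J. Glob. Optim. **64**, 141-158 (2016)
4. Huang, H, Ning, J: Prederivatives of gamma paraconvex set-valued maps and Pareto optimality conditions for set optimization problems. J. Inequal. Appl. (2017)
5. Rolewicz, S: On γ-paraconvex multifunctions. Math. Jpn. **24**, 293-300 (1979)
6. Robinson, SM: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271-273 (1975)
7. Huang, H, Li, RX: Global error bounds for γ-paraconvex multifunctions. Set-Valued Var. Anal. **19**, 487-504 (2011)
8. Bolte, J, Daniilidis, A, Ley, O, Mazet, L: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319-3363 (2010)
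9. Dudley, RM: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227-236 (1974)
10. Aitokhuehi, A, Braiman, B, Cutler, DOH, Darvas, T, Deaton, R, Gupta, P, Horsley, J, Pidaparthy, V, Tang, J: The Hausdorff distance and metrics on toric singularity types. arXiv:2411.11246 (2024)
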